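\documentclass[onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\underline{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{On Tensor Rank and the Fisher Information in Samples of the Characteristic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inequality is derived that relates tensor rank to the Fisher information lost by keeping $B$ values of the empirical characteristic function. It is applied to moment-based estimation of a $d$-dimensional location parameter by sensors that each send $B$ linearly phase-modulated symbols over a Gaussian multiple-access channel. The noise density is positive and continuously differentiable, with finite Fisher information. A number of symbols is called lossless if it allows asymptotic efficiency arbitrarily close to one. It is shown that $d$ symbols are lossless exactly for Gaussian noise. If the log-density is a polynomial and all moments are finite, the least lossless number is the largest border rank of its homogeneous parts, up to factors depending on the degree. For an explicit sequence of quartic log-densities on triples of $n\times n$ matrices, it is $n^{\tau+o(1)}$, where $\tau$ is the exponent of matrix multiplication. Finally, for every $\epsilon>0$ and all large $d$, there is a quartic log-density for which $2d$ constant modulus symbols with nonlinear phases are lossless, while any $c(\epsilon)d^{2}$ symbols with linear phases have worst-direction efficiency at most $\epsilon$.
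\end{abstract}

\begin{IEEEkeywords}
Fisher information, characteristic function, distributed estimation, border rank, matrix multiplication
\end{IEEEkeywords}

\section{Introduction}

We study how many phase-modulated symbols a sensor must send for distributed estimation to match centralized estimation. Tepedelenlio\u{g}lu, Banavar and Spanias \cite{TBS} showed that, for a scalar parameter, one symbol $e^{j\omega x}$ suffices only in Gaussian noise. The natural remedy is to use more frequencies, and Feuerverger and McDunnough \cite{FM} showed that full efficiency is approached as their number grows without bound. Neither result says how many frequencies a given noise requires, or how this number grows with the dimension $d$ of the parameter.

We show that the number is governed by tensor rank. For polynomial log-densities of a fixed degree with all moments finite, it is a border rank up to constant factors (Theorem \ref{thm:rank}). In one explicit example, finding its growth exponent is the same problem as finding the exponent of matrix multiplication (Theorem \ref{thm:mm}). Our main lower bound, Theorem \ref{thm:gap}, shows how little added frequencies can achieve. It gives noise for which on the order of $d^{2}$ frequencies, however chosen, leave the worst-direction efficiency below any prescribed level, although $2d$ constant modulus symbols with nonlinear phases bring it arbitrarily close to one. As in \cite{TBS}, efficiency refers to the optimally weighted moment estimator, with the modulation held fixed as the number of sensors grows.

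\section{The Inequality}

Let $x_{l}=\theta+\eta_{l}$, $l=1,\dots,L$, where $\theta\in\R^{d}$ and the $\eta_{l}$ are independent copies of a random vector $\eta$ with characteristic function $\varphi=\varphi_{R}+j\varphi_{I}$. Throughout, $\eta$ has a positive, continuously differentiable pdf $p=e^{-V}$, with score $s:=-\nabla V$ and finite Fisher information matrix
\[
I:=E[s(\eta)s(\eta)^{T}].
\]
This matrix is positive definite, since a pdf cannot be constant along a direction. Inside expectations, functions are evaluated at $\eta$ unless stated otherwise.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{F}$ for the operator and Frobenius norms, and $\|\cdot\|_{q}$ and $\langle\cdot,\cdot\rangle$ for the entrywise $q$-norm and inner product. A three-way tensor has \emph{rank} at most $B$ if it is a sum of $B$ outer products of real vectors. It has \emph{border rank} at most $B$ if it is a limit of such sums.

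Given frequencies $\Omega=(\omega_{1},\dots,\omega_{B})$ in $\R^{d}$, let $\phi(x)\in\R^{2B}$ list the functions $\cos(\omega_{b}^{T}x)$ and $\sin(\omega_{b}^{T}x)$. Let $\mathcal{F}_{\Omega}$ be the real span of these functions and the constants. With $\Sigma$ the covariance matrix of $\phi(\eta)$ and $G$ the expected Jacobian of $\phi$, define
\begin{equation}
J_{\Omega}:=G^{T}\Sigma^{+}G, \label{eq:J}
\end{equation}
where $\Sigma^{+}$ is the pseudoinverse. This matrix depends on the noise only through the values $\varphi(\omega_{b})$ and $\varphi(\omega_{b}\pm\omega_{b'})$. Integration by parts gives $E[s]=0$ and $G=-E[\phi s^{T}]$. Hence the entries $g_{i}$ of $g:=-G^{T}\Sigma^{+}(\phi-E[\phi])$ are the projections of the $s_{i}$ onto $\mathcal{F}_{\Omega}$ in $L^{2}(p)$, and
\begin{equation}
I-J_{\Omega}=E[(s-g)(s-g)^{T}]. \label{eq:loss}
\end{equation}

Call $p$ \emph{regular} if $V$ is smooth and each of its partial derivatives of positive order has finite moments of all orders. In that case repeated integration by parts gives Stein's identity of order $k$,
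\begin{equation}
E[\nabla^{k}h]=(-1)^{k}E\left[h\,\nabla^{k}p/p\right], \label{eq:stein}
\end{equation}
for every smooth $h$ that, together with its derivatives, has finite moments of all orders. Let $T:=E[\nabla^{3}\log p]$, a tensor with slices $T_{i}=E[\nabla^{2}s_{i}]$. For a symmetric matrix $A$, put
\[
\ell_{A}:=\langle A,\nabla^{2}p\rangle/p,\qquad K(A):=E[\ell_{A}^{2}].
\]
Neither $T$ nor $K$ depends on $\Omega$. The following theorem says that the loss (\ref{eq:loss}) can be small only if $T$ is close to a tensor of rank at most $B$.

\begin{thm}\label{thm:ineq}
Let $p$ be regular. For every $\Omega$ there are $c_{1},\dots,c_{B}\in\R^{d}$ such that the slices of $S:=\sum_{b=1}^{B}c_{b}\otimes\omega_{b}\otimes\omega_{b}$ satisfy
\begin{equation}
\langle A,T_{i}-S_{i}\rangle^{2}\le K(A)\,(I-J_{\Omega})_{ii} \label{eq:ineq}
\end{equation}
for all $i$ and all symmetric $A$.
\end{thm}

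\begin{IEEEproof}
The expected Hessians of $\cos(\omega^{T}x)$ and $\sin(\omega^{T}x)$ are $-\varphi_{R}(\omega)\omega\omega^{T}$ and $-\varphi_{I}(\omega)\omega\omega^{T}$. Therefore $S_{i}:=E[\nabla^{2}g_{i}]$ has the form $\sum_{b}c_{b,i}\,\omega_{b}\omega_{b}^{T}$. Taking $k=2$ and $h=s_{i}-g_{i}$ in (\ref{eq:stein}) gives
\[
\langle A,T_{i}-S_{i}\rangle=E[(s_{i}-g_{i})\ell_{A}].
\]
The Cauchy-Schwarz inequality and (\ref{eq:loss}) now give (\ref{eq:ineq}).
\end{IEEEproof}

The inequalities of \cite{Zhang,TBS}, and the recent vector version in \cite[Prop.~1]{BD}, concern one frequency at a time. The pairing of Stein's identity with the Cauchy-Schwarz inequality is taken from \cite{TBS}; here it is applied at second order, and to the residual $s-g$. The quantity $K$ is a second-order information of the kind introduced by Bhattacharyya \cite{Bhat}. The observation that higher-order scores turn sums of functions of linear projections into low-rank tensors was used to train neural networks in \cite{JSA}.

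\section{Application to Distributed Estimation}

Suppose that sensor $l$ observes $x_{l}$ and uses a Gaussian multiple-access channel $B$ times, with a different frequency each time. The fusion center receives
\begin{equation}
\zeta_{b}=\sqrt{\rho}\sum_{l=1}^{L}e^{j\omega_{b}^{T}x_{l}}+\nu_{b},\qquad b=1,\dots,B, \label{eq:channel}
\end{equation}
where $\rho$ is the power per symbol and the $\nu_{b}$ are complex Gaussian with a fixed variance. The case $d=B=1$ is the system of \cite{TBS}.

\subsection{The Estimator}

The real and imaginary parts of $\zeta_{b}/(L\sqrt{\rho})$ form the sample mean of $\phi(x_{l})$, up to an error of order $1/L$. The estimator matches this vector to its expectation by optimally weighted least squares. When $\theta$ is identifiable and $J_{\Omega}$ is invertible, its asymptotic covariance is $J_{\Omega}^{-1}$ \cite{Hansen}. This does not depend on $\theta$, because $\mathcal{F}_{\Omega}$ is invariant under translation. The centralized benchmark is $I^{-1}$, so we define
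\begin{equation}
\mathcal{E}_{B}(\eta):=\sup_{\Omega}\lambda_{\min}\big(I^{-1/2}J_{\Omega}I^{-1/2}\big),\qquad
B^{*}(\eta):=\min\{B:\mathcal{E}_{B}(\eta)=1\}, \label{eq:eff}
\end{equation}
with $B^{*}=\infty$ if there is no such $B$. Thus $\mathcal{E}_{B}$ is the best efficiency that $B$ symbols can guarantee for all linear functions of $\theta$. By (\ref{eq:loss}), $\mathcal{E}_{B}=1$ if and only if there are lists $\Omega_{n}$ of $B$ frequencies and functions $g_{n,i}\in\mathcal{F}_{\Omega_{n}}$ with
\begin{equation}
g_{n,i}\to s_{i}\quad\text{in }L^{2}(p),\qquad i=1,\dots,d. \label{eq:conv}
\end{equation}

In \cite{TBS} the frequency is bounded above to keep $\theta$ identifiable. We impose no such bound, which only strengthens our lower bounds. Our constructions for polynomial $V$ use arbitrarily small frequencies, so they identify $\theta$ on any given bounded set. They rest on the following lemma.

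\begin{lem}\label{lem:poly}
Suppose that all moments of $\eta$ are finite, and let $a\in\R^{d}$. Every polynomial of degree at most $2q$ in $a^{T}x$ is a limit in $L^{2}(p)$, as $\beta\to0$, of elements of $\mathcal{F}_{(\beta a,2\beta a,\dots,q\beta a)}$.
\end{lem}

\begin{IEEEproof}
Put $t=a^{T}x$, $f_{1}=\sin(\beta t)/\beta$ and $f_{2}=2(1-\cos\beta t)/\beta^{2}$. The functions $f_{2}^{k}$ for $k\le q$, and $f_{1}f_{2}^{k}$ for $k<q$, lie in the stated space. They converge pointwise to $t^{2k}$ and $t^{2k+1}$, and are dominated by the absolute values of these limits.
\end{IEEEproof}

\subsection{Asymptotic Efficiency}

We first find when the smallest possible number of symbols suffices, and when any finite number does.

\begin{thm}\label{thm:gauss}
We have $B^{*}(\eta)\ge d$, with equality if and only if $\eta$ is Gaussian. If $B^{*}(\eta)<\infty$, then $V$ is a finite sum
\begin{equation}
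\sum_{\lambda}P_{\lambda}(x)e^{j\lambda^{T}x} \label{eq:quasi}
\end{equation}
with $\lambda\in\R^{d}$ and polynomials $P_{\lambda}$. Conversely, if $V$ has this form and all moments of $\eta$ are finite, then $B^{*}(\eta)<\infty$.
\end{thm}

\begin{IEEEproof}
Assume (\ref{eq:conv}). Pass to a subsequence along which every coordinate of every frequency converges in $[-\infty,\infty]$. Let $W$ be the real vector space of all limits, in the sense of distributions, of sequences $f_{n}\in\mathcal{F}_{\Omega_{n}}$. It is closed under differentiation and under the reflection $x\mapsto-x$. It contains each $s_{i}$, because $p$ is bounded below on compact sets.

For each $i$, the operator
\[
\partial_{i}\prod_{b=1}^{B}\frac{\partial_{i}^{2}+\omega_{b,i}^{2}}{1+\omega_{b,i}^{2}}
\]
annihilates $\mathcal{F}_{\Omega}$. Along the subsequence its coefficients converge to those of $Q_{i}(\partial_{i})$, where $Q_{i}$ is a nonzero polynomial with all roots on the imaginary axis. Every $f\in W$ therefore solves the $d$ ordinary differential equations $Q_{i}(\partial_{i})f=0$. Solving them one variable at a time shows that $f$ has the form (\ref{eq:quasi}). The same holds for $V$, since $\partial_{i}Q_{i}(\partial_{i})V=0$.

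Let $W^{-}$ be the space of odd elements of $W$. Each is a limit of combinations of the $B$ sines in $\mathcal{F}_{\Omega_{n}}$. Any $B+1$ such combinations satisfy a linear relation whose coefficient vector has norm one, and a subsequence of these relations converges. Hence $\dim W^{-}\le B$.

Now put $U(x):=(V(x)+V(-x))/2$. The function $e^{-U(x)}=\sqrt{p(x)p(-x)}$ is integrable, so Fubini's theorem gives the following:
\begin{equation}
\text{for no $v\ne0$ is $U$ affine or periodic on every line parallel to $v$.} \label{eq:lines}
\end{equation}
The directional derivative $\partial_{v}U$ is the odd part of $\partial_{v}V$. By (\ref{eq:lines}), the map $v\mapsto\partial_{v}U$ from $\R^{d}$ to $W^{-}$ is injective. Thus $B\ge d$.

Suppose that $B=d$, so that this map is bijective. If an element of $W$ had $P_{\lambda}\ne0$ for some $\lambda\ne0$, a differential operator with constant complex coefficients would take it to $e^{j\lambda^{T}x}$. Then $\sin(\lambda^{T}x)$ would lie in $W^{-}$ and equal $\partial_{v}U$ for some $v\neq0$, contrary to (\ref{eq:lines}). So $W$ consists of polynomials.

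Fix $a\in\R^{d}$. The operator $\partial_{a}^{2}$ preserves $W^{-}$ and lowers degrees, so $\partial_{a}^{2}\partial_{v}U=\partial_{Dv}U$ for a nilpotent matrix $D$. If $D\ne0$, choose $v$ with $u:=Dv\ne0$ and $Du=0$. Then
\[
\partial_{u}^{2}U=\partial_{u}\partial_{a}^{2}\partial_{v}U=\partial_{v}\partial_{Du}U=0,
\]
again contrary to (\ref{eq:lines}). Hence $\partial_{a}^{2}$ annihilates $W^{-}$ for every $a$, and $W^{-}$ consists of linear functions. The even elements of $W$ have their derivatives in $W^{-}$, so they have degree at most two. It follows that $\deg V\le3$. A nonzero cubic part would send $V$ to $-\infty$ on an open cone, so $V$ is quadratic and $\eta$ is Gaussian.

Conversely, the Gaussian score is affine, and Lemma \ref{lem:poly} gives (\ref{eq:conv}) with one frequency on each coordinate axis. For the last assertion, each term $e^{j\lambda^{T}x}\prod_{i}x_{i}^{k_{i}}$ of the score is the dominated limit, as $\beta\to0$, of $e^{j\lambda^{T}x}\prod_{i}[(e^{j\beta x_{i}}-1)/(j\beta)]^{k_{i}}$. The number of frequencies needed for this expression is bounded independently of $\beta$.
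\end{IEEEproof}

For $d=1$, the first assertion is the Gaussian characterization of \cite[Thm.~2]{TBS}; scale estimation from one symbol is considered in \cite{BTS}. Limits of spaces of exponentials were studied by de Boor and Ron \cite{dBR}. The form (\ref{eq:quasi}) resembles the classical description of location families that are exponential families \cite{Ferguson}, except that real exponentials are excluded.

\subsection{Quantifying the Number of Symbols}

For a real form $F$ of degree $k$, the \emph{border Waring rank} $\bR(F)$ is the least $r$ such that $F$ is a limit of linear combinations of $r$ powers $(a^{T}x)^{k}$ with $a\in\R^{d}$.

\begin{thm}\label{thm:rank}
Let $V$ be a polynomial of degree $m$ with homogeneous parts $V_{0},\dots,V_{m}$, and suppose that all moments of $\eta$ are finite. Then
\begin{equation}
\frac12\max_{2\le k\le m}\bR(V_{k})\le B^{*}(\eta)\le\sum_{k=2}^{m}\lfloor k/2\rfloor\,\bR(V_{k}). \label{eq:rank}
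\end{equation}
\end{thm}

\begin{IEEEproof}
For the upper bound, approximate each $V_{k}$, $k\ge2$, by a combination of $\bR(V_{k})$ powers $(a^{T}x)^{k}$. The gradients converge in $L^{2}(p)$, since their coefficients converge. Their entries are combinations of the powers $(a^{T}x)^{k-1}$, and by Lemma \ref{lem:poly} each such power costs $\lfloor k/2\rfloor$ frequencies.

For the lower bound, assume (\ref{eq:conv}), and note that $p$ is regular. For a polynomial or trigonometric sum $f$, let $\Pi f$ be the polynomial of degree less than $m$ such that
\[
E[\nabla^{k}\Pi f]=E[\nabla^{k}f],\qquad 0\le k<m.
\]
This system is triangular, and determines the homogeneous parts of $\Pi f$ from the top degree down. In particular $\Pi s_{i}=s_{i}$. By (\ref{eq:stein}) and the Cauchy-Schwarz inequality, $\Pi g_{n,i}\to s_{i}$ coefficientwise.

If $f(x)=F(\omega^{T}x)$, then $\Pi f(x)=P(\omega^{T}x)$, where $P$ solves the univariate triangular system $E[P^{(k)}(\omega^{T}\eta)]=E[F^{(k)}(\omega^{T}\eta)]$, $0\le k<m$. So the part of $\Pi g_{n,i}$ of degree $k-1$ is a combination of the powers $(\omega_{n,b}^{T}x)^{k-1}$. Euler's identity now gives vectors $c_{n,b}$ with
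\[
kV_{k}(x)=\sum_{i}x_{i}\partial_{i}V_{k}(x)=\lim_{n\to\infty}\sum_{b=1}^{B}(c_{n,b}^{T}x)(\omega_{n,b}^{T}x)^{k-1}.
\]
Each term $(c^{T}x)(\omega^{T}x)^{k-1}$ is the limit of $[((\omega+\beta c)^{T}x)^{k}-(\omega^{T}x)^{k}]/(k\beta)$ as $\beta\to0$. Hence $\bR(V_{k})\le2B$.
\end{IEEEproof}

Lemma \ref{lem:poly} and the comparison of homogeneous parts have counterparts for neural networks of fixed width \cite{RT}; see also \cite{CP} for tensor rank as a measure of width. In the present problem, the function to be approximated also determines the measure in which the error is computed. This is the main difficulty in the quantitative bound of the next section.

\section{Examples}

We now consider the densities with
\begin{equation}
V(x)=\frac12|x|^{2}+\frac{\gamma}{4}\|x\|_{4}^{4}-C(x)+\text{const}, \label{eq:family}
\end{equation}
where $\gamma>0$ and $C$ is a cubic form. They are regular and have finite moments of all orders.

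We compare (\ref{eq:channel}) with constant modulus symbols whose phases are nonlinear in $x$. For these, let $\phi$ list the real and imaginary parts of the symbols, and define $J(\theta)$ by (\ref{eq:J}) with $\phi(\theta+\cdot)$ in place of $\phi$. The identity (\ref{eq:loss}) holds as before.

\begin{thm}\label{thm:upper}
For every density (\ref{eq:family}), $B^{*}(\eta)\le d(d+3)/2$. Moreover, the $2d$ symbols
\begin{equation}
e^{j\beta x_{i}},\qquad e^{j\beta\,\partial_{i}V(x)},\qquad i=1,\dots,d, \label{eq:nonlinear}
\end{equation}
satisfy $J(\theta)\to I$ as $\beta\to0$, uniformly for $\theta$ in bounded sets.
\end{thm}

\begin{IEEEproof}
The function $\partial_{i}V=x_{i}+\gamma x_{i}^{3}-\partial_{i}C$ is a combination of polynomials of degree at most three in single coordinates and of the squares $(x_{k}+x_{k'})^{2}$, $k<k'$. By Lemma \ref{lem:poly}, $2d+\binom{d}{2}$ frequencies suffice.

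For (\ref{eq:nonlinear}), the score at $\theta$ has entries
\[
\partial_{i}V(x-\theta)=\partial_{i}V(x)-3\gamma\theta_{i}x_{i}^{2}+(\text{an affine function of }x),
\]
with coefficients polynomial in $\theta$. Approximate $x_{i}$ and $\partial_{i}V(x)$ using $|\sin(\beta t)/\beta-t|\le\beta^{2}|t|^{3}$, and approximate $x_{i}^{2}$ using $|2(1-\cos\beta t)/\beta^{2}-t^{2}|\le\beta^{2}t^{4}$. Then (\ref{eq:loss}) gives $I-J(\theta)=O(\beta^{4})$, uniformly on bounded sets.
\end{IEEEproof}

For small $\beta$, the first $d$ symbols in (\ref{eq:nonlinear}) also identify $\theta$ on a given bounded set.

\subsection{Matrix Multiplication}

Let $R_{n}$ be the border rank of the coefficient tensor of the trilinear form $\tr(X_{1}X_{2}X_{3})$ on real $n\times n$ matrices, and let $\tau$ be the exponent of matrix multiplication. By theorems of Strassen and Bini, $R_{n}=n^{\tau+o(1)}$. The exponent is the same over $\R$ and $\mathbb{C}$. Both facts are in \cite[Ch.~15]{BCS}.

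\begin{thm}\label{thm:mm}
Let $d=3n^{2}$, write $x=(X_{1},X_{2},X_{3})$, and take $C(x)=\tr(X_{1}X_{2}X_{3})$ and any $\gamma>0$ in (\ref{eq:family}). Then
\[
R_{n}\le B^{*}(\eta)\le4R_{n}+6n^{2}.
\]
In particular, $B^{*}(\eta)=n^{\tau+o(1)}=d^{\tau/2+o(1)}$.
\end{thm}

\begin{IEEEproof}
The $(X_{1},X_{2},X_{3})$ block of $T$ is the coefficient tensor of $C$. If $\mathcal{E}_{B}=1$, then (\ref{eq:ineq}) shows that $T$ is a limit of tensors of rank at most $B$. The same is then true of this block, so $B\ge R_{n}$.

In the other direction, the identity
\[
24abc=(a+b+c)^{3}-(a+b-c)^{3}-(a-b+c)^{3}+(a-b-c)^{3}
\]
gives $\bR(C)\le4R_{n}$. As in the proof of Theorem \ref{thm:rank}, $4R_{n}$ frequencies suffice for $\nabla C$. Two more on each axis suffice for the functions $x_{i}+\gamma x_{i}^{3}$. The last assertion uses $\tau\ge2$.
\end{IEEEproof}

The direct design for this noise assigns a frequency to each interacting pair of coordinates, and uses on the order of $d^{3/2}$ symbols. The bound $\tau\le9/4$ in the recent preprints \cite{OAI,DLSW} reduces this to $d^{9/8+o(1)}$. Linear phases need only $d^{1+o(1)}$ symbols if and only if $\tau=2$.

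\subsection{A Quadratic Lower Bound}

The lower bounds so far concern efficiency arbitrarily close to one. The next theorem rules out even a small positive efficiency. By Theorem \ref{thm:upper}, its order $d^{2}$ is the largest possible within the family (\ref{eq:family}).

\begin{thm}\label{thm:gap}
For every $\epsilon\in(0,1)$ there are $c,\gamma>0$ such that, for all sufficiently large $d$, some cubic form $C$ in (\ref{eq:family}) gives
\[
\mathcal{E}_{B}(\eta)\le\epsilon\qquad\text{for all }B\le cd^{2}.
\]
\end{thm}

In the construction, a small block $w$ of noise coordinates controls the correlation between two large blocks $y$ and $z$. The coupling is almost strong enough to cancel the term $|w|^{2}/2$ in $V$. The purpose is to make $w$ widely spread but predictable from bilinear forms in $y$ and $z$, which are expensive to compute with linear phases.

Fix
\[
\delta=\epsilon/20,\qquad\gamma=\delta^{2},\qquad\alpha=\gamma^{2}/8^{5}.
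\]
Every large $d$ can be written as $d=r+2n$ with $\alpha n/2\le r\le\alpha n$. For a tensor $\sigma\in\{\pm1\}^{r\times n\times n}$ with slices $\sigma_{1},\dots,\sigma_{r}$, and for $x=(w,y,z)\in\R^{r}\times\R^{n}\times\R^{n}$, set
\begin{equation}
M(w):=\frac{1-\delta}{n}\sum_{i=1}^{r}w_{i}\sigma_{i},\qquad C(x):=y^{T}M(w)z. \label{eq:C}
\end{equation}

To choose $\sigma$, we use Warren's theorem \cite[Thm.~3]{Warren}: if $N\ge k$, then $N$ real polynomials of degree at most $m$ in $k$ variables take at most $(4emN/k)^{k}$ sign vectors in $\{\pm1\}^{N}$. Counting sign vectors is a standard route to lower bounds in nonlinear approximation \cite{Warren,Maiorov}.

\begin{lem}\label{lem:tensor}
There is $\kappa=\kappa(\delta)>0$ such that, for all large $d$, some $\sigma$ satisfies
\begin{equation}
\|M(w)\|\le8|w|/\sqrt{n},\qquad\|M(w)\|_{F}\le|w|\qquad\text{for all }w, \label{eq:norms}
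\end{equation}
and
\begin{equation}
\|\sigma-S\|_{1}\ge(1-\delta)rn^{2}\qquad\text{for all $S$ of rank at most }\kappa rn. \label{eq:rigid}
\end{equation}
\end{lem}

\begin{IEEEproof}
Choose the entries of $\sigma$ independently and uniformly. Each of the three unit spheres has a $1/6$-net of at most $13^{n}$ points. The maximum of the trilinear form $\sigma(w,y,z)$ over the spheres is at most twice its maximum over the nets. By Hoeffding's inequality, the latter exceeds $4\sqrt{n}$ with probability at most $13^{3n}e^{-8n}$, which tends to zero. This gives the first bound in (\ref{eq:norms}).

The matrix $\Gamma_{ii'}:=\langle\sigma_{i},\sigma_{i'}\rangle/n^{2}$ satisfies $E\|\Gamma-\mathrm{Id}\|_{F}^{2}\le r^{2}/n^{2}\le\alpha^{2}$. So with probability at least $3/4$ we have $\|\Gamma\|\le1+2\alpha\le(1-\delta)^{-2}$, which gives the second bound.

Put $N=rn^{2}$, and choose $\kappa\le1/4$ with $4\kappa\ln(3e/\kappa)\le\delta^{2}/4$. Write $S$ as a sum of $\lfloor\kappa rn\rfloor$ outer products, and let $t$ be one more real variable. As $\iota$ ranges over the entries, the differences $S_{\iota}-t$ are $N$ cubic polynomials in at most $3\kappa N+1\le4\kappa N$ variables. By Warren's theorem they take at most $(3e/\kappa)^{4\kappa N}\le e^{\delta^{2}N/4}$ sign vectors $\xi\in\{\pm1\}^{N}$. For each $\xi$, the event $\langle\sigma,\xi\rangle>\delta N$ has probability at most $e^{-\delta^{2}N/2}$. Hence, with probability tending to one, none of these events occurs.

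The point of $[-1,1]$ nearest to $S_{\iota}$ is $\frac12\int_{-1}^{1}\sgn(S_{\iota}-t)\,dt$, and so
\[
|\sigma_{\iota}-S_{\iota}|\ge1-\frac12\int_{-1}^{1}\sigma_{\iota}\sgn(S_{\iota}-t)\,dt.
\]
For all but finitely many $t$, no sign is zero. Summing over $\iota$ gives (\ref{eq:rigid}). For large $d$, the three properties hold together with positive probability.
\end{IEEEproof}

Fix such a $\sigma$. From now on $(w,y,z)$ denotes the noise vector $\eta$ defined by (\ref{eq:family}) and (\ref{eq:C}), and $v:=(y,z)$. The next lemma shows that the coupling does not drive the noise to large values.

\begin{lem}\label{lem:moments}
We have $E|w|^{2}\le\sqrt2\,r/\delta$ and $E\|v\|_{4}^{4}\le4n/\gamma$.
\end{lem}

\begin{IEEEproof}
Let $E_{w}$ denote expectation given $w$, and write $M=M(w)$ and $\mu=\|M\|$. Integration by parts gives $E_{w}[v^{T}\nabla_{v}V]=2n$ and $E[w^{T}\nabla_{w}V]=r$, that is,
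\begin{align}
E_{w}|v|^{2}+\gamma E_{w}\|v\|_{4}^{4}&=2n+2E_{w}C, \label{eq:virv}\\
E|w|^{2}+\gamma E\|w\|_{4}^{4}&=r+EC. \label{eq:virw}
\end{align}
We claim that, for every $w$,
\begin{equation}
E_{w}C\le\|M\|_{F}^{2}+4n\mu^{4}/\gamma. \label{eq:claim}
\end{equation}
Put $t=E_{w}|v|^{2}/(2n)$. Since $|C|\le\mu|v|^{2}/2$, we have $E_{w}C\le\mu nt$. Jensen's inequality gives $E_{w}\|v\|_{4}^{4}\ge2nt^{2}$. So (\ref{eq:virv}) implies
\[
t+\gamma t^{2}\le1+\mu t.
\]
If $\mu>1/2$, this gives $t\le\max(1,\mu/\gamma)=\mu/\gamma$. Then $E_{w}C\le n\mu^{2}/\gamma\le4n\mu^{4}/\gamma$, as claimed.

If $\mu\le1/2$, it gives $t\le2$. Consider the scalar pdf $q_{h}(u)\propto\exp(hu-u^{2}/2-\gamma u^{4}/4)$. A pdf $e^{-\psi}$ on $\R$ with $\psi''\ge1$ has variance at most one \cite[Thm.~4.1]{BL}. The mean of $q_{h}$ vanishes at $h=0$, and its derivative in $h$ is the variance. Hence this mean has absolute value at most $|h|$.

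Given $(w,z)$, the coordinates of $y$ are independent with pdfs $q_{h}$, where $h$ runs over the entries of $Mz$. Therefore $E_{w}C\le E_{w}|Mz|^{2}$. In the same way, given $(w,y)$, the coordinates of $z$ are independent with variances at most one, and their mean vector has norm at most $|M^{T}y|\le\mu|y|$. Therefore
\[
E_{w}|Mz|^{2}\le\|M\|_{F}^{2}+\mu^{4}E_{w}|y|^{2}\le\|M\|_{F}^{2}+4n\mu^{4},
\]
which proves (\ref{eq:claim}).

By (\ref{eq:norms}) and $|w|^{4}\le r\|w\|_{4}^{4}$, we have $n\mu^{4}\le8^{4}\alpha\|w\|_{4}^{4}$. With our choice of $\alpha$, (\ref{eq:claim}) and (\ref{eq:norms}) give
\begin{equation}
EC\le E|w|^{2}+\frac{\gamma}{2}E\|w\|_{4}^{4}. \label{eq:EC}
\end{equation}
Substitution in (\ref{eq:virw}) yields $E\|w\|_{4}^{4}\le2r/\gamma$, so that $E|w|^{2}\le(rE\|w\|_{4}^{4})^{1/2}\le\sqrt2\,r/\delta$. Now (\ref{eq:EC}) gives $EC\le r(\sqrt2/\delta+1)\le n$. Averaging (\ref{eq:virv}) over $w$ gives the bound on $E\|v\|_{4}^{4}$.
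\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gap}]
Since $n\ge d/3$, we have $\kappa rn\ge cd^{2}$ with $c:=\kappa\alpha/18$. Let $\Omega$ be any list of at most $\kappa rn$ frequencies. We compare the information about the first $r$ coordinates with the loss in those coordinates. By Lemma \ref{lem:moments},
\begin{equation}
\sum_{i=1}^{r}I_{ii}=\sum_{i=1}^{r}E[\partial_{i}^{2}V]=r+3\gamma E|w|^{2}\le(1+5\delta)r. \label{eq:info}
\end{equation}

Take $S$ from Theorem \ref{thm:ineq}, and let $S'$ be its $(w,y,z)$ block. This block has rank at most $\kappa rn$, and the corresponding block of $T$ is $(1-\delta)\sigma/n$. For $i\le r$, let $\Xi_{i}\in\{\pm1\}^{n\times n}$ hold the signs of $(1-\delta)\sigma_{i}/n-S'_{i}$, with either sign used at a zero entry. Define
\[
A_{i}:=\frac{1}{2n}\begin{bmatrix}0&\Xi_{i}\\ \Xi_{i}^{T}&0\end{bmatrix}
\]
on the coordinates $v$, and extend it by zero to the coordinates $w$. The slices $T_{i}-S_{i}$ are symmetric. Applying (\ref{eq:rigid}) to $nS'/(1-\delta)$ therefore gives
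\begin{equation}
\sum_{i=1}^{r}\langle A_{i},T_{i}-S_{i}\rangle=\frac1n\left\|\frac{1-\delta}{n}\sigma-S'\right\|_{1}\ge(1-\delta)^{2}r. \label{eq:test}
\end{equation}

Next we bound $K(A)$ for $A=A_{i}$. The Hessian of $V$ in the coordinates $v$ is
\[
H=\mathrm{Id}+3\gamma\diag(v_{1}^{2},\dots,v_{2n}^{2})-\begin{bmatrix}0&M\\ M^{T}&0\end{bmatrix},
\]
and $\ell_{A}=(\nabla_{v}V)^{T}A\nabla_{v}V-\langle A,H\rangle$. Because $A$ has zero diagonal, $\langle A,H\rangle$ depends only on $w$. Differentiating twice in $v$ gives
\[
\langle A,\nabla^{2}\ell_{A}\rangle=2\tr(AHAH)+2(\nabla_{v}V)^{T}A\,\nabla_{v}\langle A,H\rangle=2\tr(AHAH).
\]
By (\ref{eq:stein}) with $h=\ell_{A}$,
\[
K(A)=2E\tr(AHAH)\le2E\|AH\|_{F}^{2}.
\]
Each of the $2n$ nonzero columns of $A$ has squared norm $1/(4n)$, so $\|A\|_{F}^{2}=1/2$. Applying the triangle inequality to the three terms of $H$, we obtain
\begin{equation}
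\sqrt{K(A)}\le1+3\gamma\left(\frac{E\|v\|_{4}^{4}}{2n}\right)^{1/2}+\left(E\|M\|^{2}\right)^{1/2}\le1+3\sqrt2\,\delta+\frac{\delta}{2}\le1+5\delta. \label{eq:K}
\end{equation}
Here we used Lemma \ref{lem:moments} and (\ref{eq:norms}), which give $E\|M\|^{2}\le64\sqrt2\,\alpha/\delta\le\delta^{2}/4$.

Combining (\ref{eq:ineq}), (\ref{eq:test}) and (\ref{eq:K}) with the Cauchy-Schwarz inequality,
\[
(1-\delta)^{4}r^{2}\le(1+5\delta)^{2}\,r\sum_{i=1}^{r}(I-J_{\Omega})_{ii}.
\]
Together with (\ref{eq:info}), this gives
\[
\lambda_{\min}\big(I^{-1/2}J_{\Omega}I^{-1/2}\big)\le\frac{\sum_{i\le r}(J_{\Omega})_{ii}}{\sum_{i\le r}I_{ii}}\le1-\frac{(1-\delta)^{4}}{(1+5\delta)^{3}}\le19\delta<\epsilon.
\]
Taking the supremum over $\Omega$ completes the proof.
\end{IEEEproof}

The only property of the sinusoids used in Theorem \ref{thm:ineq} is that their Hessians are multiples of $\omega_{b}\omega_{b}^{T}$. The bound of Theorem \ref{thm:gap} therefore holds for $J(\theta)$, at every $\theta$, whenever each transmitted symbol is a smooth function of one of $B\le cd^{2}$ linear projections of the observation, and this function and its derivatives are bounded. Table \ref{table:values} collects the values of $B^{*}$. The Cauchy entry follows from Theorem \ref{thm:gauss}, because $\log(1+x^{2})$ does not extend to an entire function.

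\begin{table}[tb]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Noise & Gaussian & Theorem \ref{thm:mm} & Theorem \ref{thm:gap} ($\epsilon$ fixed) & Cauchy ($d=1$)\\
\hline
$B^{*}(\eta)$ & $d$ & $d^{\tau/2+o(1)}$ & $\Theta(d^{2})$ & $\infty$\\
\hline
\end{tabular}
\caption{Number of linear-phase symbols needed for efficiency arbitrarily close to one.}
\label{table:values}
\end{table}

\section{Conclusions}

A second-order inequality was used to tie the information lost by phase modulation to tensor rank. Gaussian noise is the only case in which one linear-phase symbol per coordinate allows efficiency arbitrarily close to one. For polynomial log-densities of fixed degree with all moments finite, the required number of symbols is a border rank up to constant factors.

Within the quartic family (\ref{eq:family}), linear phases may need on the order of $d^{2}$ symbols to reach any fixed efficiency, while $2d$ nonlinear phases always approach full efficiency. The loss in this family is thus caused by the linearity of the phase and not by the constant modulus constraint. The noise that shows the quadratic gap is obtained by a random choice, and an explicit example remains to be found.

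\end{document}
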